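# The cost of information by the inequality of means

Claude

*Autonomous unpublished manuscript*

**A population that learns about its environment through selection pays for the information in lost growth. McGee et al. (2022) made this precise by showing that, in every sequence of environments, information gain is at most empirical regret. Here we prove their theorem in three lines, using only the inequality of arithmetic and geometric means. Selection divides the fitness of a type by the arithmetic mean fitness, whereas regret divides it by the geometric mean. Regret therefore bounds the log fold increase of every type separately, and information gain is an average of these increases. The argument needs no potential function, partition function, or variational principle, and its conclusion is stronger than the original. Keeping the ratio of the two means also recovers the companion theorems on the total cost of reaching a stable state, with a corrected error term.**

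Adaptation takes time. While a favorable type is spreading, much of the population still carries something worse, and growth falls short of what it might have been. Haldane (1957) calculated this shortfall for a gene substitution, and Kimura (1961) recognized in it the amount of information that the substitution records. Hledík et al. (2022) developed related bounds for stochastically evolving populations.

McGee et al. (2022) carried Kimura's idea to arbitrary environments by measuring cost as *regret*, the shortfall relative to a fixed composition chosen in hindsight. Their most general result on the cost of information, Theorem 4, says that information gain never exceeds empirical regret. Their Theorems 1 and 2 say that, under weak selection, information gain and regret share a limit when the population approaches a stable state. All three proofs follow the Kullback-Leibler divergence between a reference distribution and the evolving population from one generation to the next.

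Here we follow the frequency of a single type instead. We first express regret in terms of the geometric mean fitness, which gives Theorem 4 of McGee et al. at once and for any strength of selection. We then recover their Theorems 1 and 2, and compare the argument with earlier ones. Their Theorem 3, a rearrangement of a bound of Freund and Schapire (1999), is not treated.

## Regret as a comparison with the geometric mean

Consider $n$ types and $m$ environmental conditions. Type $i$ has fitness $W_{ij}>0$ in condition $j$, and $G_{ij}=\log W_{ij}$ is the game matrix. In generation $t$ the types have distribution $p^t$ and the conditions have distribution $x^t$. The sequence $x^t$ is unrestricted and may depend on the population. The loss of type $i$ in condition $j$ is $\ell(i,j)=\max_k G_{kj}-G_{ij}$, extended to distributions by averaging.

Selection acts by replicator dynamics:

$$
p_i^{t+1}=\frac{p_i^t f_i^t}{\sum_k p_k^t f_k^t},
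\qquad\text{where}\quad \log f_i^t=\sum_j x_j^tG_{ij}.
\tag{1}
$$

Equivalently, $p_i^{t+1}\propto p_i^te^{-\ell(i,x^t)}$. This is the update for which McGee et al. prove their discrete-time theorems. They also describe an update that averages $W_{ij}$ itself over conditions, which they identify with this one under weak selection. Appendix A.2 treats that version.

The *information gain* after $T$ generations is

$$
I^T=D(p^T\|p^0)=\sum_i p_i^T\log\frac{p_i^T}{p_i^0}.
\tag{2}
$$

Types that are absent initially remain absent, and we omit them wherever ratios of frequencies appear.

The population's regret with respect to type $i$ in generation $t$ is

$$
\rho_i^t=\ell(p^t,x^t)-\ell(i,x^t)=\log f_i^t-\sum_k p_k^t\log f_k^t .
\tag{3}
$$

Thus $e^{\rho_i^t}$ is the fitness of type $i$ divided by the geometric mean fitness of the population. The total regret with respect to type $i$ is $R_i^T=\sum_{t=0}^T\rho_i^t$, with the sum starting at $t=0$ as in the proofs of McGee et al. With respect to a fixed composition $q$ it is $\sum_i q_iR_i^T$. The *empirical regret* is the largest value over all $q$, namely

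$$
\tilde R^T=\max_i R_i^T .
\tag{4}
$$

## The cost of raising the frequency of a type

An arithmetic mean is at least the corresponding geometric mean. In generation $t$, the frequency of type $i$ is therefore multiplied by at most $e^{\rho_i^t}$. Multiplying these factors over time gives the main result.

**Theorem 1.** (Appendix A.1) *For every game matrix, every initial distribution, every sequence of environments, and every $T\ge0$, the trajectory of Equation 1 satisfies $p_i^{T+1}\le p_i^0e^{R_i^T}$ for each type $i$. Consequently,*

$$
I^{T+1}\;\le\;\max_i\log\frac{p_i^{T+1}}{p_i^0}\;\le\;\tilde R^T .
\tag{5}
$$

The outer inequality is Theorem 4 of McGee et al. The middle term, the Rényi divergence of order infinity, can be far larger than the information gain. Suppose that one of two types rises in frequency from $10^{-9}$ to $10^{-3}$. The population has gained less than $0.02$ bits, but Equation 5 shows that it has already paid more than $19.9$ bits of regret.

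The bounds in terms of load follow as well. Let $L^T=\sum_{t=0}^T\ell(p^t,x^t)$ be the mismatch load, which is Kimura's substitution load when there is only one condition. Losses are nonnegative, so for $T\ge1$ we have $I^T\le\tilde R^{T-1}\le L^{T-1}\le L^T$.

## The total cost of reaching a stable state

The comparison of means discards a single quantity in each generation, their log ratio:

$$
\xi^t=\log\frac{\sum_k p_k^tf_k^t}{\prod_k (f_k^t)^{p_k^t}}\ \ge 0,
\qquad
\Xi=\sum_{t=0}^\infty\xi^t .
\tag{6}
$$

Keeping it gives the total regret $\bar R^T=\sum_i\bar p_iR_i^T$ with respect to a state $\bar p$ that the population approaches.

McGee et al. (their Appendix C.3) call $\bar p$ a *stationary evolutionarily stable state* (ESS) if it is a strict local maximizer of $q\mapsto q\cdot Gx^t$ for every $t$ and the population stays in its basin of attraction. We read the basin condition as their proofs use it, to mean that $p^t\to\bar p$.

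A strict local maximizer of a linear function on the simplex is monomorphic, so this definition omits the polymorphic states in their frequency-dependent examples. For such states we use the standard definition (Hofbauer and Sigmund 1998): $\bar p$ is an *ESS of the square matrix $A$* if $(\bar p-p)\cdot Ap>0$ for all distributions $p\ne\bar p$ near $\bar p$.

**Theorem 2.** (Appendix B) *Suppose that all types are initially present and $p^t\to\bar p$. Then*

$$
\bar R^T\le D(\bar p\|p^0)+\Xi\quad\forall T,
\qquad
\lim_{T\to\infty}\bar R^T=D(\bar p\|p^0)+\Xi,
\qquad
\lim_{T\to\infty}I^T=D(\bar p\|p^0).
\tag{7}
$$

*The gap $\Xi$ is controlled as follows.*

*(a) For continuous-time replicator dynamics, Equation 7 holds with $\Xi=0$.*

*(b) If $\bar p$ is a stationary ESS and all losses are at most $s$, then $\Xi\le s\,D(\bar p\|p^0)$.*

*(c) Fix a matrix $A$, an ESS $\bar p$ of $A$, and a positive $p^0$ from which the solution of $\dot p_i=p_i\big((Ap)_i-p\cdot Ap\big)$ tends to $\bar p$. Let $G=sA$ and $x^t=p^t$. Then $p^t\to\bar p$ for all sufficiently small $s>0$, and $\Xi=O(s)$.*

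Letting $s\to0$ gives Theorems 1 and 2 of McGee et al. in the weak-selection form of their main text, with an error bound that is uniform in time. Their appendix states a remainder of the order of the initial mean squared selection coefficient, which would be $O(s^2)$. That remainder is too small: a simple allele substitution already has $\Xi\ge s/4$ (Appendix B.2).

## Comparing the proof to earlier arguments

The ingredients of Theorem 1 are classical. Following the favored allele through the generations is the traditional way to calculate the cost of a substitution (Haldane 1957, Felsenstein 1971). We apply it to every type, favored or not. In learning theory, $\xi^t$ is called the *mixability gap*, and its nonnegativity is a standard use of Jensen's inequality (de Rooij et al. 2014).

We know of three earlier routes to the bound $I^{T+1}\le\tilde R^T$. The second and third were developed for other purposes, and the bound has to be extracted from them.

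| Route | Auxiliary object | Steps avoided here |
|---|---|---|
| McGee et al. (2022), after Freund and Schapire (1999). Balsubramani (2026) gives the identity in exact, general form. | The potential $D(q\Vert p^t)$ | Deriving its one-step identity for arbitrary $q$, and taking $q=p^{T+1}$ to remove the terminal term |
| de Rooij et al. (2014, Lemma 1), with a general prior | The mix loss and partition function | Identifying cumulative mix loss with the log partition function, and eliminating it through the closed form of the weights |
| Guzmán et al. (2021, Section 3), extending the nonnegativity of regret in Gofer and Mansour (2016) | The regularized regret | Identifying the update as an entropy-regularized optimum, and proving that regularized regret is nondecreasing |

The closest is that of de Rooij et al., whose lemma yields our type-by-type inequality when combined with their formula for the weights. Our proof uses the same convexity as the first two routes. It is simpler because it applies that convexity directly to the denominator of Equation 1, so that no auxiliary object has to be introduced and then removed.

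## Discussion

The cost of information is a consequence of a more elementary constraint: a type cannot double in frequency unless the population incurs at least one bit of regret with respect to it. Information enters only at the last step, as an average of log fold changes. This explains why the theorem survives frequency dependence and adversarial environments. The comparison of means takes place within a single generation and does not depend on how that generation's fitnesses arose.

# Appendices

Appendix A.1 is the entire proof of the main theorem. Appendix A.2 treats a variant of the model, and Appendix B proves the companion results.

## Appendix A: The Cost of Information in Arbitrary Environments

### A.1 Regret bounds the increase of every type

**Proof of Theorem 1.** For each type $i$ that is present,

$$
\begin{aligned}
\frac{p_i^{t+1}}{p_i^t}&=\frac{f_i^t}{\sum_kp_k^tf_k^t}\le\frac{f_i^t}{\prod_k(f_k^t)^{p_k^t}}=e^{\rho_i^t}
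&&\text{inequality of means}\\[4pt]
\log\frac{p_i^{T+1}}{p_i^0}&\le R_i^T\le\tilde R^T
&&\text{take logs, sum over }t=0,\dots,T\\[4pt]
I^{T+1}&\le\max_i\log\frac{p_i^{T+1}}{p_i^0}\le\tilde R^T
&&\text{Equation 2 is an average.}\qquad\square
\end{aligned}
$$

### A.2 The proof also applies when fitness is averaged arithmetically

The proof uses nothing about the fitnesses except positivity. Suppose that the population evolves with $\hat f_i^t=\sum_jx_j^tW_{ij}$ in place of $f_i^t$. Theorem 1 then holds exactly for the regrets $\hat\rho_i^t=\log\hat f_i^t-\sum_kp_k^t\log\hat f_k^t$. If all individuals share one condition in each generation, then $\hat f=f$ and nothing changes.

One might instead evolve the population with $\hat f$ but keep the regret of Equation 3. For this we use the fact that any random variable $Y\le1$ with mean zero satisfies

$$
0\le\log \mathbb E\,e^Y\le \mathbb E\,Y^2,
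\tag{A1}
$$

because $1+y\le e^y\le1+y+y^2$ for $y\le1$.

Suppose that the entries within each row of $G$ differ by at most $s\le1$. Taking $Y=G_{ij}-\log f_i^t$, with $j$ drawn from $x^t$, gives $0\le\log(\hat f_i^t/f_i^t)\le s^2$. Hence $\hat\rho_i^t\le\rho_i^t+s^2$, and

$$
I^{T+1}\le\tilde R^T+(T+1)s^2 .
\tag{A2}
$$

The correction is of the second order that McGee et al. neglect when they identify the two updates.

Some correction is unavoidable when the conventions are mixed in this way. For $0<u<1$, take

$$
W=\begin{pmatrix}u^2&1\\1&u\end{pmatrix},\qquad x^t=(\tfrac13,\tfrac23),\qquad p^0=(\tfrac12,\tfrac12).
$$

Then $f_1^t=f_2^t=u^{2/3}$, so $\tilde R^T=0$. But $\hat f_1^t-\hat f_2^t=(1-u)^2/3>0$, so type 1 fixes and $I^T\to\log2$.

## Appendix B: The Cost of Reaching a Stable State

### B.1 Regret and information gain differ in the limit by the total gap

**Proof of Equation 7.** With the gap retained, the first line of Appendix A.1 reads

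$$
\log\frac{p_i^{t+1}}{p_i^t}=\rho_i^t-\xi^t .
\tag{B1}
$$

Summing over $t$ and averaging with weights $\bar p_i$ gives

$$
\bar R^T=\sum_i\bar p_i\log\frac{p_i^{T+1}}{p_i^0}+\sum_{t=0}^T\xi^t .
\tag{B2}
$$

This recovers the exact regret identity (see Balsubramani 2026). The first sum equals $D(\bar p\|p^0)-D(\bar p\|p^{T+1})$, so it is at most $D(\bar p\|p^0)$. As $p^t\to\bar p$, both this sum and $I^T$ tend to $D(\bar p\|p^0)$ by continuity. $\square$

**Proof of Theorem 2(a).** In continuous time the dynamics are $\dot p_i^t=p_i^t\rho_i^t$, and $R_i^T=\int_0^T\rho_i^t\,dt$. Thus $R_i^T=\log(p_i^T/p_i^0)$, a familiar identity (see Sorin 2009). The preceding argument applies with no gap. $\square$

### B.2 The gap is of first order in the strength of selection

**Proof of Theorem 2(b).** A strict local maximum of a linear function on the simplex is a vertex and a global maximum. So $\bar p$ is concentrated on one type $*$, and $a_i=\log(f_*^t/f_i^t)$ lies in $[0,s]$. We bound the exponential by a linear function, as Freund and Schapire (1999) do. On $[0,s]$ we have $e^{-a}\le 1/(1+a)\le1-a/(1+s)$. Since $\sum_ip_i^ta_i=\rho_*^t$,

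$$
\frac{p_*^t}{p_*^{t+1}}=\sum_ip_i^te^{-a_i}\le1-\frac{\rho_*^t}{1+s}\le e^{-\rho_*^t/(1+s)} .
\tag{B3}
$$

By Equation B1, this says that $\xi^t\le s\log(p_*^{t+1}/p_*^t)$. Summing gives $\Xi\le s\log(1/p_*^0)=sD(\bar p\|p^0)$. $\square$

The order $s$ cannot be improved. Take one condition, two types with losses $0$ and $s$, and $p^0=(\frac12,\frac12)$. The inferior type has frequency $h(st)$, where $h(u)=1/(1+e^u)$. This function is convex on $[0,\infty)$, so the trapezoid rule overestimates its integral:

$$
\lim_{T\to\infty}\bar R^T=s\sum_{t\ge0}h(st)\ge\int_0^\infty h(u)\,du+\frac s2h(0)=\log2+\frac s4 .
\tag{B4}
$$

Hence $\Xi\ge s/4$, while the initial mean squared selection coefficient is $(1-e^{-s})^2/2\le s^2/2$.

### B.3 The gap also vanishes at polymorphic stable states

We bound the variance in growth rate by the regret, a device familiar from the Bernstein condition in online learning (Koolen et al. 2016). The use of relative entropy to establish stability is standard (Hofbauer and Sigmund 1998), and Avramopoulos (2016) applies it to multiplicative weights.

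Let $\bar p$ be an ESS of $A$, and write $\phi(p)=(\bar p-p)\cdot Ap$. Let $V(p)$ be the variance of $(Ap)_i$ when $i$ is drawn from $p$. Norms are Euclidean.

**Lemma B1.** *There are constants $c,C>0$ and a neighborhood $B$ of $\bar p$ in the simplex on which $\phi(p)\ge c|p-\bar p|^2$ and $V(p)\le C\phi(p)$.*

**Proof.** Put $\delta_i=\bar p\cdot A\bar p-(A\bar p)_i$. For a distribution $q$ and $p=(1-\theta)\bar p+\theta q$, expansion gives

$$
\phi(p)=\theta(1-\theta)\,q\cdot\delta+\theta^2\phi(q)=(1-\theta)\,p\cdot\delta+\theta^2\phi(q).
\tag{B5}
$$

Take $q$ to be a vertex, divide by $\theta$, and let $\theta\to0$. The ESS condition shows that every $\delta_i\ge0$.

Choose $\varepsilon>0$ smaller than every positive coordinate of $\bar p$, and such that $\phi(q)>0$ whenever $0<|q-\bar p|\le\varepsilon$. By compactness, there is $c>0$ with $\phi(q)\ge c\varepsilon^2$ whenever $|q-\bar p|=\varepsilon$.

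Let $B$ be the set of distributions within $\varepsilon/2$ of $\bar p$. For $p\in B\setminus\{\bar p\}$, set $\theta=|p-\bar p|/\varepsilon\le\frac12$ and $q=\bar p+(p-\bar p)/\theta$. The choice of $\varepsilon$ makes $q$ a distribution, so Equation B5 gives

$$
\phi(p)\ge\tfrac12\,p\cdot\delta+c|p-\bar p|^2 .
\tag{B6}
$$

This also holds at $p=\bar p$. A variance is at most the mean square about any constant, here $\bar p\cdot A\bar p$, so

$$
V(p)\le\sum_ip_i\big((A(p-\bar p))_i-\delta_i\big)^2
\le2\|A\|^2|p-\bar p|^2+2(\max_i\delta_i)\,p\cdot\delta .
\tag{B7}
$$

Comparing Equations B6 and B7 proves the lemma. $\square$

**Proof of Theorem 2(c).** Here $\rho_i^t=s\big((Ap^t)_i-p^t\cdot Ap^t\big)$ and $\xi^t=\log\sum_ip_i^te^{\rho_i^t}$. For small $s$, Equation A1 therefore gives $\xi^t\le s^2V(p^t)$ for every $t$. By Pinsker's inequality, $|p-\bar p|^2\le2D(\bar p\|p)$, we can fix $d>0$ such that the relatively open set $U=\{p:D(\bar p\|p)<d\}$ lies in $B$.

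*The population reaches $U$.* Write $\sigma(y)_i=e^{y_i}/\sum_ke^{y_k}$ and $y_i^0=\log p_i^0$. The continuous trajectory is $\sigma(y(\tau))$, where $\dot y=A\sigma(y)$ and $y(0)=y^0$. By hypothesis it lies in $U$ at some time $\tau$, which we fix. The discrete trajectory is $p^t=\sigma(y^t)$, where $y^{t+1}=y^t+sA\sigma(y^t)$. This is Euler's method for a bounded Lipschitz vector field, and so it converges to the continuous solution on bounded time intervals as $s\to0$. Hence $p^N\in U$ for $N=\lceil\tau/s\rceil$ and all small $s$. The first $N$ gaps total at most $Ns^2\max V=O(s)$.

*The population stays in $U$.* Suppose that $Cs\le\frac12$ and $p^t\in U$. Then $\xi^t\le Cs^2\phi(p^t)$, and Equation B1 gives

$$
D(\bar p\|p^t)-D(\bar p\|p^{t+1})=s\phi(p^t)-\xi^t\ge\tfrac12s\phi(p^t)\ge0 .
\tag{B8}
$$

Thus $p^t\in U$ for all $t\ge N$, and summing gives $s\sum_{t\ge N}\phi(p^t)\le2d$. In particular $\phi(p^t)\to0$, so $p^t\to\bar p$ by Lemma B1. The remaining gaps total at most $Cs^2\sum_{t\ge N}\phi(p^t)\le2Cds$, and therefore $\Xi=O(s)$. $\square$
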